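# Variance Reduction Gives a Polynomial Speedup for Tensor Hard Thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hard thresholding methods recover a low-rank tensor by alternating gradient steps with a rank truncation. Li, Xu, Lu, Han and Shen combined them with variance reduced gradients. They observed that the resulting method, TSVRG, is faster and more accurate than its deterministic and stochastic predecessors, TIHT and StoTIHT. Existing theory does not explain this. It assumes a nearly exact projection, which is NP-hard to compute, and it requires large blocks of measurements.

We prove that the advantage is polynomial in the dimension. For well-conditioned $n\times\cdots\times n$ tensors of order $d$ and fixed Tucker rank, TSVRG with the truncated higher-order SVD converges linearly from zero to the minimax error, using $O(n^{d/2})$ Gaussian measurements. One measurement per step suffices. On a rank-one problem, an accuracy that costs TSVRG $O(n^{d/2}\log n)$ measurement gradients costs TIHT order $n^{(3d-2)/4}$. Up to logarithms, it costs streaming StoTIHT at least $n^{(5d-2)/8}$ for every block size and step size rule, and at least $n^{d-1}$ for blocks of size at most $n$.

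*Mathematics subject classification:* 15A69, 68W20, 90C26.

*Key words:* Tensor recovery, Stochastic variance reduced gradient, Hard thresholding, Tucker rank, Lower bounds.

## 1. Introduction

Multiway data in imaging and statistics are often close to a tensor of low CP or Tucker rank. Such a tensor has few parameters, so one may hope to recover it from few linear measurements $y_j\approx\langle\mathcal A_j,\mathcal X^*\rangle$ by solving

$$\min_{\mathcal X}\ F(\mathcal X):=\frac1{2m}\sum_{j=1}^m\big(\langle\mathcal A_j,\mathcal X\rangle-y_j\big)^2\quad\text{s.t.}\quad \operatorname{rank}(\mathcal X)\le\mathbf r. \tag{1.1}$$

Tensor iterative hard thresholding (TIHT) [17] takes a full gradient step for (1.1) and then truncates the rank. Its stochastic version, StoTIHT [4], uses the gradient of one block of measurements. The stochastic variance reduced gradient (SVRG) of Johnson and Zhang [8] corrects the block gradient by an occasional full gradient. It was combined with thresholding for vectors and matrices in [5, 13]. Li, Xu, Lu, Han and Shen [12] extended it to tensors under the name TSVRG. They report that TSVRG outperforms both earlier methods, and they leave open its computational complexity and a weaker convergence condition.

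The available theorems do not settle these questions, for three reasons.

- The proof in [12] uses the Eckart–Young inequality, and those in [4, 17] assume a nearly exact form of it. Best approximation of tensors is NP-hard [7]. The truncated higher-order SVD (HOSVD) [2] used in practice is only guaranteed to be optimal within a factor $\sqrt d$.
- The analyses in [4, 5, 12, 15] impose an upper restricted isometry bound on each block. A trace computation on the subspace $\mathbb R^n\circ x_2\circ\cdots\circ x_d$ shows that blocks must then have at least order $n$ measurements.
- Under restricted isometry the problem is well conditioned, and the usual theory of SVRG predicts no polynomial gain.

In this paper we analyze the three methods with the actual HOSVD and Gaussian measurements. Theorem 3.1 shows that TSVRG converges from zero at any Tucker rank, with blocks as small as one measurement. With blocks of size $n$, each epoch takes time linear in the size of the input. Theorems 4.1 and 4.2 are lower bounds for TIHT and StoTIHT. For a rank-one tensor of unit norm and noise of unit variance, the numbers of measurement gradients needed to reach error $n^{-(d-2)/4}$ are as follows. Here $\widetilde\Omega$ hides logarithms.

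| Method | Measurement gradients | Exponent for $d=3$ |
|---|---|---|
| TSVRG, block size $1\le b\le n$ | $O(n^{d/2}\log n)$ | $3/2$ |
| StoTIHT, fresh blocks of any fixed size | $\widetilde\Omega(n^{(5d-2)/8})$ | $13/8$ |
| TIHT on the same data, best steps in $(0,1]$ | $\Theta(n^{(3d-2)/4})$ | $7/4$ |
| StoTIHT, fresh blocks of size $b\le n$ | $\widetilde\Omega(n^{d-1})$ | $2$ |

All four exponents equal $1$ when $d=2$. The gap comes from the truncation. The HOSVD of a large block gradient locates the signal, but it has a bias that is quadratic in the step size. TIHT must therefore take many small steps, each costing a pass through the data. StoTIHT can make its steps cheap, but small blocks do not locate the signal. TSVRG reuses one full gradient in many cheap steps.

Several ideas have precedents. The threshold $n^{d/2}$ and the second-order error of the HOSVD are known from tensor denoising [19]. Spectral initialization followed by factored or Riemannian gradient descent attains the same error rate from order $n^{d/2}$ measurements [6, 14, 18], and we claim no speedup over those two-stage methods. Online Riemannian methods have been analyzed from a warm start [11]. The exponent $d-1$ is known for single-sample gradient descent on the sphere [1], and under memory constraints for tensor PCA [3]. Memory arguments extend to batches smaller than the dimension [20], but they cannot apply once a single block determines the signal. Our lower bound covers such blocks too. To our knowledge, this is the first global guarantee for a stochastic tensor thresholding method with a computable truncation, and the first proof that variance reduction outperforms both alternatives.

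Section 2 fixes notation and states the algorithm. Section 3 proves its linear convergence. Section 4 contains the lower bounds, and Section 5 concludes.

## 2. Tensor SVRG with Small Blocks

Tensors are written in calligraphic letters and lie in $\mathbb R^{n\times\cdots\times n}$. The order $d\ge3$ is fixed and $n$ is sufficiently large. The constants $C,c>0$ depend only on $d$ and may change between occurrences.

The mode-$k$ unfolding of $\mathcal X$ is $\mathcal X^{(k)}$, and the ranks of the unfoldings form the Tucker rank. We say that $\mathcal X$ has *rank at most $j$* if all these ranks are at most $j$. For $\mathbf r=(r_1,\dots,r_d)$, the truncated HOSVD is

$$\mathcal H(\mathcal Y)=\mathcal Y\times_1\widehat P_1\cdots\times_d\widehat P_d ,$$

where $\widehat P_k$ projects onto the leading $r_k$ left singular vectors of $\mathcal Y^{(k)}$. It is positively homogeneous and costs $O(n^{d+1})$ operations.

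The target $\mathcal X^*$ has Tucker rank exactly $\mathbf r$, and $r=\max_kr_k$. We observe

$$y_j=\langle\mathcal A_j,\mathcal X^*\rangle+\sigma\xi_j,\qquad j\in[m],$$

where $\sigma\ge0$, and the $\xi_j$ and all entries of the $\mathcal A_j$ are independent standard normal variables. Put

$$\lambda=\min_k\sigma_{r_k}(\mathcal X^{*(k)}),\quad \varrho=\frac{\|\mathcal X^*\|_F^2+\sigma^2}{\lambda^2},\quad D=nr+r^d,\quad Q=D\log n+\sqrt{n^{d-1}D}.$$

For fixed $r$ we have $D\asymp n$ and $Q\asymp n^{d/2}$.

Partition $[m]$ into blocks $S_1,\dots,S_M$ of size $b=m/M$, and let $f_i(\mathcal X)=\frac1{2b}\sum_{j\in S_i}(\langle\mathcal A_j,\mathcal X\rangle-y_j)^2$. Then $F=\frac1M\sum_if_i$. The following is the algorithm of [12], with its parameters specified.

> **Algorithm 2.1 (TSVRG).** Set $\eta=1/M$ and $\widetilde{\mathcal X}_0=0$. For $k=0,1,\dots$:
>
> 1. Compute $\nabla F(\widetilde{\mathcal X}_k)$ and set $\mathcal X_0=\widetilde{\mathcal X}_k$.
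> 2. For $t=0,\dots,2M-1$, draw $l_t\in[M]$ uniformly and set
> $$\mathcal X_{t+1}=\mathcal H\Big(\mathcal X_t-\eta\big(\nabla f_{l_t}(\mathcal X_t)-\nabla f_{l_t}(\widetilde{\mathcal X}_k)+\nabla F(\widetilde{\mathcal X}_k)\big)\Big).$$
> 3. Set $\widetilde{\mathcal X}_{k+1}=\mathcal X_{2M}$.

One epoch evaluates $5m$ gradients of individual measurements.

## 3. Linear Convergence Analysis for TSVRG

We measure a perturbation $\mathcal W$ in two ways. Let $\|\mathcal W\|_{(r)}$ be the maximum of $\langle\mathcal W,\mathcal L\rangle$ over unit tensors $\mathcal L$ of rank at most $r$. For a symmetric $n\times n$ matrix $B$, define the seminorm

$$\operatorname{sp}(B)=\min_{a\in\mathbb R}\ \max_{U\in\mathbb R^{n\times r},\ U^TU=I}\|(B-aI)U\|_F .$$

It vanishes on multiples of the identity, which do not affect eigenvectors. Set

$$\omega(\mathcal W)=\|\mathcal W\|_{(r)}^2+\max_k\operatorname{sp}\big(\mathcal W^{(k)}\mathcal W^{(k)T}\big).$$

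Splitting the mode subspaces writes a tensor of rank at most $2j$ as a sum of $2^d$ orthogonal tensors of rank at most $j$. Hence, if $\mathcal L$ has rank at most $4r$, both $|\langle\mathcal W,\mathcal L\rangle|$ and $\|\mathcal W^{(k)}\mathcal L^{(k)T}\|_F$ are at most $C\|\mathcal W\|_{(r)}\|\mathcal L\|_F$. It follows that

$$\omega(\mathcal W+\mathcal L)\le C\big(\omega(\mathcal W)+\|\mathcal L\|_F^2\big). \tag{3.1}$$

Finally, define the linear map

$$\Xi(\mathcal E,s)=\frac1m\sum_{j=1}^m\big(\langle\mathcal A_j,\mathcal E\rangle+s\xi_j\big)\mathcal A_j-\mathcal E ,$$

so that $-\nabla F(\mathcal X)=\mathcal X^*-\mathcal X+\Xi(\mathcal X^*-\mathcal X,\sigma)$.

**Definition 3.1.** *The data are* regular *with constant $C_0$ if the following holds for every $\mathcal E$ of rank at most $2r$, every $s\in\mathbb R$, every $i\in[M]$ and every $a\in\mathbb R^{S_i}$. The tensor $\mathcal W=\Xi(\mathcal E,s)+\sum_{j\in S_i}a(j)\mathcal A_j$ satisfies*

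$$\|\mathcal W\|_{(r)}^2\le C_0D\nu,\qquad \omega(\mathcal W)\le C_0Q\nu,\qquad\text{where }\ \nu=\frac{\|\mathcal E\|_F^2+s^2}{m}+\|a\|^2. \tag{3.2}$$

For $s=0$ and $a=0$, the first inequality is a restricted isometry property of the whole data set. Individual blocks need not be near-isometries.

**Lemma 3.1.** *If $b\le D\le m\le n^d$, the data are regular with a constant $C_0=C_0(d)$, with probability at least $1-e^{-n}$.*

*Proof.* First fix $(\mathcal E,s,i,a)$, allowing $\mathcal E$ to have rank at most $4r$. Normalize so that $\|\mathcal E\|_F^2+s^2=1$; the case $(\mathcal E,s)=0$ is simpler. The variables $g_j=\langle\mathcal A_j,\mathcal E\rangle+s\xi_j$ are independent standard normals. Let $h=g/m+a$, with $a$ extended by zero. The tensors $\mathcal A_j-g_j\mathcal E$ are independent of $g$ and have covariance $I-\mathcal E\otimes\mathcal E$. We may therefore write

$$\mathcal W=\|h\|\,\mathcal G+\big(\langle h,g\rangle-1-\|h\|g'\big)\mathcal E ,$$

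where $\mathcal G$ is a standard Gaussian tensor and $g'$ is standard normal.

For fixed accuracy, the unit tensors of rank $O(r)$ have a net of size $e^{CD}$ [17]. By the splitting above, the supremum of a linear form is at most twice its maximum on a sufficiently fine net. For a fixed matrix $B$ with $\|B\|_F=1$, the variable $\langle\mathcal G^{(k)}\mathcal G^{(k)T}-n^{d-1}I,B\rangle$ is a sum of $n^{d-1}$ independent centered subexponential variables. Apply the Gaussian tail bound, Bernstein's inequality, and a net of matrices $B$ of rank at most $r$. For any fixed $\ell\ge1$, outside probability $Ce^{-\ell D}$ we obtain

$$\|\mathcal G\|_{(r)}^2\le C_\ell D,\quad \omega(\mathcal G)\le C_\ell Q,\quad \|h\|^2\le C_\ell\nu,\quad \big|\langle h,g\rangle-1-\|h\|g'\big|^2\le C_\ell D\nu .$$

By (3.1), this gives (3.2) for the fixed parameters.

For uniformity, note that $\mathcal W$ is linear in $\theta=(\mathcal E,s,\sqrt m\,a)$ and that $\|\theta\|^2=m\nu$. Let $\Theta$ be the set of $\theta$ with $\|\theta\|\le1$ and $\mathcal E$ of rank at most $2r$. Since $b\le D$, it has a $2^{-d-2}$-net of size $e^{CD}$. For $\ell$ large, (3.2) holds for all $i$ and for all sums and differences of net points. By polarization,

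$$\operatorname{sp}\big(\mathcal W(\theta)^{(k)}\mathcal W(\theta')^{(k)T}+\mathcal W(\theta')^{(k)}\mathcal W(\theta)^{(k)T}\big)\le CQ/m$$

for all net points $\theta,\theta'$. Each point of $\Theta$ differs from a net point by a sum of $2^d$ elements of $2^{-d-2}\Theta$. So the supremum of this expression over $\Theta\times\Theta$ is at most twice its maximum on the net. The same argument applies to $\|\mathcal W(\theta)\|_{(r)}$. ∎

Let $\mathcal Z$ have Tucker rank $\mathbf r$, with thin SVDs $\mathcal Z^{(k)}=U_k\Sigma_kV_k^T$, and put $P_k=U_kU_k^T$. The projection onto the tangent space at $\mathcal Z$ is [9]

$$\mathcal P_{\mathcal Z}\mathcal W=\mathcal W\times_1P_1\cdots\times_dP_d+\sum_k\operatorname{fold}_k\big(P_k^\perp\mathcal W^{(k)}V_kV_k^T\big).$$

It satisfies $\|\mathcal P_{\mathcal Z}\mathcal W\|_F\le C\|\mathcal W\|_{(r)}$. The HOSVD is known to agree with it to first order [10]. We need a remainder bound that does not involve $\|\mathcal W\|_F$.

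**Lemma 3.2.** *If $\min_k\sigma_{r_k}(\mathcal Z^{(k)})\ge\mu$ and $\omega(\mathcal W)\le\mu^2/16$, then*

$$\|\mathcal H(\mathcal Z+\mathcal W)-\mathcal Z-\mathcal P_{\mathcal Z}\mathcal W\|_F\le C\omega(\mathcal W)/\mu .$$

*Proof.* Write $\omega=\omega(\mathcal W)$. Fix a mode, drop its index, and let $Z,W$ be the unfoldings. We have $\|WV\|_F\le\sqrt\omega$. With $B=U\Sigma+WV$ and a suitable scalar $a$,

$$(Z+W)(Z+W)^T-aI=BB^T+\Gamma,\qquad\Gamma=WW^T-aI-(WV)(WV)^T .$$

Here $\|\Gamma\|\le\omega$ and $\|\Gamma\widehat U\|_F\le\omega$, where $\widehat U$ holds the leading eigenvectors. By Weyl's inequality,

$$\sigma_{\min}(B^T\widehat U)^2\ge(\mu-\sqrt\omega)^2-2\omega\ge\mu^2/4 .$$

The eigenvector equation gives $\widehat P^\perp B(B^T\widehat U)=-\widehat P^\perp\Gamma\widehat U$, so $\|\widehat P^\perp B\|_F\le2\omega/\mu$. Since $Z=BV^T-WVV^T$, we get in turn

$$\|\widehat P^\perp Z\|_F\le2\sqrt\omega,\qquad\|\widehat P-P\|\le2\sqrt\omega/\mu,\qquad\|\widehat P^\perp Z+P^\perp WVV^T\|_F\le C\omega/\mu. \tag{3.3}$$

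Now expand

$$\mathcal H(\mathcal Z+\mathcal W)=\mathcal Z-\sum_k\big(\mathcal Z\times_k\widehat P_k^\perp\big)\times_{j<k}\widehat P_j+\mathcal W\times_1\widehat P_1\cdots\times_d\widehat P_d .$$

By (3.3), replacing one $\widehat P_j$ by $P_j$ in any term costs at most $C\omega/\mu$. The tensor $\mathcal Z\times_k\widehat P_k^\perp$ is fixed by $P_j$ for $j\ne k$. The last bound in (3.3) completes the proof. ∎

**Theorem 3.1.** *Let $1\le b\le D$ and $C\varrho Q\le m\le n^d$. With probability at least $1-e^{-n}-Kn^{-10}$, Algorithm 2.1 satisfies*

$$\|\widetilde{\mathcal X}_k-\mathcal X^*\|_F\le2^{-k}\|\mathcal X^*\|_F+C\sigma\sqrt{\frac{nr+r^d}{m}},\qquad1\le k\le K.$$

*Proof.* Condition on regular data and put $\varepsilon=\varrho Q/m$. We will choose a small constant $c_0$, then a large constant $C_1$, and then require $\varepsilon$ to be small. Define

$$R_k=\max\big\{2^{-k}c_0\lambda,\ C_1\sigma\sqrt{D/m}\big\}.$$

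Since $\sigma\sqrt{D/m}\le\sqrt\varepsilon\lambda$, we have $R_k\le c_0\lambda$.

*Rescaling.* In epoch $k$, let

$$\alpha_t=1-(1-\eta)^{2Mk+t},\qquad\beta_t=\eta/\alpha_{t+1},\qquad\mathcal Z_t=\mathcal X_t/\alpha_t,\qquad\mathcal E_t=\mathcal Z_t-\mathcal X^*.$$

At the very first step $\alpha_0=0$, and we set $\mathcal Z_0=\mathcal X^*$. This is consistent with $\mathcal X_0=0$. Put $\Delta_t=\mathcal X_t-\widetilde{\mathcal X}_k$ and $a_t(j)=-\langle\mathcal A_j,\Delta_t\rangle/b$ for $j\in S_{l_t}$. Since $\alpha_{t+1}=(1-\eta)\alpha_t+\eta$ and $\mathcal H$ is homogeneous, the update becomes

$$\mathcal Z_{t+1}=\mathcal H(\mathcal Z_t+\beta_t\mathcal V_t),\qquad\mathcal V_t=-\mathcal E_t+\Delta_t+\Xi(\mathcal X^*-\widetilde{\mathcal X}_k,\sigma)+\sum_{j\in S_{l_t}}a_t(j)\mathcal A_j .$$

Averaging over $l_t$ gives $\mathbb E_t\mathcal V_t=-\mathcal E_t+\Xi(\mathcal X^*-\mathcal X_t,\sigma)$.

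Write $R=R_k$. We claim that $\|\mathcal E_0\|_F\le R$ implies $\|\mathcal E_{2M}\|_F\le R/2$, outside probability $n^{-10}$. Since $R_k/2\le R_{k+1}$, the claim applies inductively. It yields $\|\widetilde{\mathcal X}_k-\mathcal X^*\|_F\le e^{-2k}\|\mathcal X^*\|_F+R_k$, which proves the theorem.

*One step.* Let $\tau$ be the first $t$ with $\|\mathcal E_t\|_F>2R$, and set $\bar R=e^{-2k}\|\mathcal X^*\|_F+R$. For $t<\tau$ we have $\|\mathcal X^*-\mathcal X_t\|_F\le2\bar R$. Since $\alpha_t-\alpha_0\le e^{-2k}\alpha_t$, we also have

$$\|\Delta_t\|_F\le3\alpha_t\bar R .$$

Thus the stochastic noise is small whenever the iterate is small. Regularity gives

$$b\|a_t\|^2=-\Big\langle\sum_ja_t(j)\mathcal A_j,\Delta_t\Big\rangle\le C\sqrt D\,\|a_t\|\,\|\Delta_t\|_F$$

and $\frac1m\sum_j\langle\mathcal A_j,\Delta_t\rangle^2\le C\|\Delta_t\|_F^2$. Therefore

$$\|a_t\|^2\le CD\alpha_t^2\bar R^2/b^2,\qquad\mathbb E_t\|a_t\|^2\le C\alpha_t^2\bar R^2/b. \tag{3.4}$$

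By (3.1) and (3.2),

$$\omega(\mathcal V_t)\le C\big(R^2+\alpha_t^2\bar R^2+Q(\bar R^2+\sigma^2)/m+Q\|a_t\|^2\big).$$

We have $\beta_t\le1$, $\beta_t\alpha_t\le\eta=b/m$ and $\bar R^2+\sigma^2\le4\varrho\lambda^2$. So $\beta_t^2\omega(\mathcal V_t)\le C(c_0^2+\varepsilon)\lambda^2$, and Lemma 3.2 applies at $\mathcal Z_t$ with $\mu=\lambda/2$. Applied to $\mathcal H(\mathcal Z_t-\mathcal E_t)=\mathcal X^*$, the same lemma gives $\|\mathcal E_t-\mathcal P_{\mathcal Z_t}\mathcal E_t\|_F\le CR^2/\lambda$. Hence

$$\mathcal E_{t+1}=(1-\beta_t)\mathcal E_t+\beta_t(\mathcal M_t+\mathcal B_t),\qquad\mathcal M_t=\mathcal P_{\mathcal Z_t}(\mathcal V_t-\mathbb E_t\mathcal V_t), \tag{3.5}$$

where

$$\|\mathcal B_t\|_F\le C\Big(\frac{R^2}\lambda+\sqrt{\frac Dm}\,(\bar R+\sigma)+\frac{Q(\bar R^2+\beta_t\sigma^2)}{m\lambda}+\frac{Q\beta_t\|a_t\|^2}{\lambda}\Big).$$

*Summation.* Unrolling (3.5), the weight of step $s$ at time $t$ is

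$$w_{s,t}=\beta_s\prod_{s<j<t}(1-\beta_j)=\eta(1-\eta)^{t-1-s}/\alpha_t .$$

Thus $\sum_sw_{s,t}\le1$ and $w_{s,t}\alpha_s\le\eta$.

We use Pinelis's inequality [16]. Suppose a martingale in a Hilbert space has increments bounded by $A$ and total conditional variance at most $V$. Then its norm exceeds $C(\sqrt{V\ell}+A\ell)$ with probability at most $2e^{-\ell}$.

Stop all sums at $\tau$. By (3.2) and (3.4), the increments $w_{s,t}\mathcal M_s$ have $A\le CD\bar R/m$ and $V\le CD\bar R^2/m$. The nonnegative terms $w_{s,t}\beta_s\|a_s\|^2$ are at most $CD\bar R^2/m^2$, and their conditional means sum to at most $C\bar R^2/m$. Take $\ell=C\log n$ and a union bound over $t$. Outside probability $n^{-10}$, for all $t\le\min\{\tau,2M\}$,

$$\|\mathcal E_t\|_F\le(1-\eta)^tR+C\Big(\frac{R^2}\lambda+\bar R\sqrt{\frac Qm}+\frac{Q\bar R^2}{m\lambda}+\sigma\sqrt{\frac Dm}+\frac{\beta_0Q\sigma^2}{m\lambda}\Big). \tag{3.6}$$

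We bound the five terms in turn.

- The first is at most $c_0R$.
- The second is at most $\sqrt\varepsilon(e^{-2k}\lambda+R)\le2\sqrt\varepsilon R/c_0$.
- The third is the square of the second divided by $\lambda$, so it is at most $4\varepsilon R/c_0$.
- The fourth is at most $R/C_1$.
- For $k=0$, the fifth is at most $\varepsilon\lambda\le\varepsilon R/c_0$. For $k\ge1$ we have $\beta_0\le2b/m$ and $Q\sigma/(m\lambda)\le1$, so it is at most $2\sigma D/m\le2R/C_1$.

With the constants chosen in the stated order, (3.6) gives $\|\mathcal E_t\|_F\le(1-\eta)^tR+R/4$. So $\tau>2M$ and $\|\mathcal E_{2M}\|_F\le(e^{-2}+1/4)R\le R/2$. ∎

**Remark 3.1 (Complexity).** An epoch costs $O(mn^d+(m/b)n^{d+1})$ operations. For $n\le b\le D$ this is $O(mn^d)$, the size of the input. The error $\sigma\sqrt{D/m}$ is the minimax rate, and there is low-degree evidence that polynomial-time methods need order $n^{d/2}$ measurements; see [14].

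**Remark 3.2 (CP rank).** Let $\mathcal X^*$ have CP rank $r$ and Tucker rank $(r,\dots,r)$, and let $\Pi$ be the nearest-point map onto the tensors of CP rank at most $r$. Suppose that, for some $\lambda'\le\lambda$, the map $\Pi$ is single-valued on the ball of radius $\lambda'$ about $\mathcal X^*$, with second derivative bounded there by $1/\lambda'$. The map $\Pi\circ\mathcal H$ requires only a CP approximation of an $r\times\cdots\times r$ core. By Taylor's formula, it satisfies the expansion of Lemma 3.2 at tensors $\mathcal Z$ of CP rank $r$ near $\mathcal X^*$, with $\mu\asymp\lambda'$ and with $\Pi'(\mathcal Z)\mathcal P_{\mathcal Z}$ in place of $\mathcal P_{\mathcal Z}$. The proof above then gives Theorem 3.1 for this truncation, with $\lambda'$ in place of $\lambda$.

## 4. Performance Comparison

We now prove that the two earlier methods are slower, even on the simplest target. Let $\mathbf r=(1,\dots,1)$ and $\mathcal X^*=u_1\circ\cdots\circ u_d$, with unit vectors $u_k$. We work with one unfolding at a time and write

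$$X^*=u\bar u^T,\qquad X=\mu x\bar x^T$$

for the unfolded target and iterate. Here $u,\bar u,x,\bar x$ are unit vectors and $\mu\ge0$. Note that

$$\|\mathcal X-\mathcal X^*\|_F\ge\sin\angle(x,u). \tag{4.1}$$

For matrices, $O(\cdot)$ refers to the operator norm.

### 4.1. Comparison with TIHT

TIHT is the iteration $\mathcal X_{t+1}=\mathcal H(\mathcal X_t-\eta_t\nabla F(\mathcal X_t))$ with $\mathcal X_0=0$.

**Theorem 4.1.** *Let $\sigma=1$ and $Cn^{d/2}\le m\le n^d$. Put $\kappa=n^{d/2}/m$ and $\delta=\sqrt{n/m}$. With probability $1-o(1)$, simultaneously for all step sequences $\eta_t\in(0,1]$ and all $T\ge1$,*

$$\|\mathcal X_T-\mathcal X^*\|_F\ge c\kappa/T-C\delta .$$

*On the same event, the steps $\eta_t=2/(t+2)$ give $\|\mathcal X_T-\mathcal X^*\|_F\le C(\kappa/T+\delta)$.*

*Proof.* Assume that the data are regular. Define $\alpha_0=0$, $\alpha_{t+1}=(1-\eta_t)\alpha_t+\eta_t$ and $\beta_t=\eta_t/\alpha_{t+1}\in(0,1]$. Define $\mathcal Z_t$, $\mathcal E_t$ and $w_{s,t}$ from these as before, with $\mathcal Z_0=\mathcal X^*$. Since $\beta_0=1$, the weights sum to one. The iteration is

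$$\mathcal Z_{t+1}=\mathcal H(\mathcal Z_t+\beta_t\mathcal V_t),\qquad\mathcal V_t=\Xi\big((1-\alpha_t)\mathcal X^*-\alpha_t\mathcal E_t,\,1\big)-\mathcal E_t .$$

*A scalar model.* Let $b_0=0$ and $b_{t+1}=(1-\beta_t)b_t+\beta_t^2\kappa$. Then $b_t\le\kappa$. Since $\beta_s\ge w_{s,T}$, the Cauchy–Schwarz inequality gives

$$b_T=\kappa\sum_sw_{s,T}\beta_s\ge\kappa\sum_sw_{s,T}^2\ge\kappa/T. \tag{4.2}$$

For $h(x)=2\kappa x-x^2$ we have

$$h(b_{t+1})\ge(1-\beta_t)h(b_t)+\beta_t\big[\beta_t\kappa^2+(1-\beta_t)(b_t-\beta_t\kappa)^2\big].$$

The bracket is at least $b_t^2/4$, as one checks separately for $\beta_t\ge1/2$ and $\beta_t\le1/2$. Hence

$$\sum_sw_{s,t}b_s^2\le4h(b_t)\le8\kappa b_t. \tag{4.3}$$

*Upper bound.* Let $e_t=\|\mathcal E_t\|_F$. While $e_t\le c$, Lemma 3.2 gives

$$e_{t+1}\le(1-\beta_t)e_t+C\beta_t(e_t^2+\delta+\beta_t\kappa).$$

Since $\kappa$ and $\delta$ are small, induction using (4.3) yields

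$$e_t\le C(b_t+\delta). \tag{4.4}$$

For $\eta_t=2/(t+2)$ we have $\alpha_t=1$ for $t\ge1$, and $b_t\le4\kappa/(t+2)$ by induction. This proves the upper bound.

*The bias has a fixed direction.* For $\theta\in[0,1]$, let $\Xi_\theta$ be the unfolding of $\Xi(\theta\mathcal X^*,1)$. Set

$$g_\theta(j)=\theta\langle\mathcal A_j,\mathcal X^*\rangle+\xi_j,\qquad h_\theta=\Xi_\theta^Tu,\qquad p_\theta=P_u^\perp\Xi_\theta h_\theta .$$

By the law of large numbers, $\langle g_\theta,g_{\theta'}\rangle=m(1+\theta\theta'+o(1))$. Given these vectors, the coordinates of $h_\theta$ orthogonal to $\bar u$ are independent centered Gaussians with covariance $\langle g_\theta,g_{\theta'}\rangle/m^2$. The remaining coordinate is $O(m^{-1/2})$ in probability. So $\langle h_\theta,h_{\theta'}\rangle=(n^{d-1}/m)(1+\theta\theta'+o(1))$.

The rows of the $\mathcal A_j$ orthogonal to $u$ are independent of all these quantities. Given them, the $n-1$ coordinates of $p_\theta$ are therefore independent centered Gaussians with covariance $\langle g_\theta,g_{\theta'}\rangle\langle h_\theta,h_{\theta'}\rangle/m^2$. Thus

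$$\langle p_\theta,p_{\theta'}\rangle=\kappa^2\big((1+\theta\theta')^2+o(1)\big).$$

These estimates are uniform in $\theta,\theta'$, because all the expressions are polynomials of bounded degree. With probability $1-o(1)$, the unit vector $z=p_0/\|p_0\|\perp u$ therefore satisfies

$$z^T\Xi_\theta\Xi_\theta^Tu\ge\kappa/2\qquad\text{for all }\theta\in[0,1]. \tag{4.5}$$

*Lower bound.* Unfold $\mathcal Z_t$ as $\mu x\bar x^T$, with signs chosen so that $\mu$, $x$, $\bar x$ are within $Ce_t$ of $1$, $u$, $\bar u$. Let $V$ be the unfolding of $\mathcal V_t$, and put $a_t=\langle z,x\rangle$. Then $|a_t|\le Ce_t$. Up to a multiple of the identity, the Gram matrix of $\mu x\bar x^T+\beta_tV$ is $\mu^2xx^T+N$, with $\|N\|\le C\beta_t(e_t+\delta+\beta_t\kappa)$. Its leading eigenvector is

$$x+\beta_t\mu^{-1}P_x^\perp V\bar x+\beta_t^2\mu^{-2}P_x^\perp VV^Tx+O(\|N\|^2).$$

We have $z^TP_x^\perp V\bar x=-a_t+O(e_t^2+\delta)$. By (3.2) and polarization, $VV^T$ equals $\Xi_\theta\Xi_\theta^T+O(\kappa e_t+\delta e_t+e_t^2)$ up to a multiple of the identity, where $\theta=1-\alpha_t$. Also $\operatorname{sp}(\Xi_\theta\Xi_\theta^T)\le C\kappa$. Since $e_t$ and $\kappa$ are small, (4.5) gives

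$$a_{t+1}\ge(1-\beta_t)a_t+\beta_t^2\kappa/4-C\beta_t(e_t^2+\delta).$$

Unroll this inequality and use (4.3) and (4.4):

$$a_T\ge b_T/4-C(\kappa b_T+\delta)\ge b_T/8-C\delta .$$

Now (4.1) and (4.2) finish the proof. ∎

### 4.2. Comparison with StoTIHT

We give StoTIHT an unlimited supply of measurements. Each step draws $b$ new ones and sets

$$\mathcal X_{t+1}=\mathcal H\Big(\mathcal X_t+\frac{\eta_t}b\sum_{j=1}^b\rho_j\mathcal A_j\Big),\qquad\rho_j=y_j-\langle\mathcal A_j,\mathcal X_t\rangle .$$

The step $\eta_t$ may be any real function of the past and of $\mathcal X^*$. The starting point is zero, or a multiple of an outer product of independent uniformly random unit vectors. For a zero start we choose the initial factors orthogonal to the $u_k$. Steps with $\eta_t=0$ change nothing and are ignored.

Condition on the past. Put $E=X^*-X$ and $s^2=\|E\|_F^2+\sigma^2$, so that $\rho\sim N(0,s^2I_b)$. With $A_j$ the unfolded measurements, let

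$$(W,w_0)=\frac1{\|\rho\|}\sum_j\rho_j(A_j,\xi_j),\qquad\tau=\frac{\eta\|\rho\|}{b}.$$

The new factor $x^+$ is the leading left singular vector of $Y=X+\tau W$. Given $\rho$, the pair $(W,w_0)$ is a standard Gaussian conditioned on

$$\langle W,E\rangle+\sigma w_0=\|\rho\|. \tag{4.6}$$

Consequently

$$W=G+\big(\|\rho\|/s-g\big)E/s. \tag{4.7}$$

Here $G$ is a standard Gaussian matrix, $g$ is standard normal, and $(G,g)$ is independent of $\rho$. The part of $G$ orthogonal to $E$ is independent of $g$ and of the rest of $G$.

The first lemma shows that small blocks cannot pull $x$ toward $u$. It uses only that $x^+$ is an equivariant function of $YY^T$.

**Lemma 4.1.** *Let $q=\langle x,u\rangle$, $\gamma=\langle\bar x,\bar u\rangle$, $B=b\log n$, and*

$$\vartheta=\sqrt B\,|\gamma|+\frac{B(1+\sqrt n|q|)}{n^{d/2}} .$$

*If $|\gamma|\le n^{-1/2}$ and $\vartheta\le c$, there is an event $\mathfrak G$ of probability at least $1-n^{-d-10}$ such that*

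$$\mathbb E\big[\cosh(\sqrt n\langle x^+,u\rangle);\mathfrak G\big]\le e^{\vartheta^2}\cosh(\sqrt nq)+C .$$

*Proof.* Write $u=qx+\sqrt{1-q^2}\,z$ and $\bar u=\gamma\bar x+\sqrt{1-\gamma^2}\,\zeta$, with unit vectors $z\perp x$ and $\zeta\perp\bar x$. The law of $|\langle x^+,u\rangle|$ is unchanged by left rotations fixing $x$ and right rotations fixing $\bar x$. We may therefore take $z$ and $\zeta$ independent and uniformly distributed. This does not change $s$.

*The conditional law of $z$.* Condition on $(W,w_0,\|\rho\|)$. These determine $x^+$, and by (4.6) they determine $J=u^TW\bar u$. Given $(z,\zeta)$, the density of $(W,w_0)$ relative to the standard Gaussian is a fixed function of the left side of (4.6). So the conditional law of $(z,\zeta)$ is the uniform law conditioned on $u^TW\bar u=J$.

Let $W_0$ be the restriction of $W$ to $\bar x^\perp$, which has $N=n^{d-1}-1$ columns. Integrating out $\zeta$ shows that $z$ has density proportional to $e^{\psi(z)}$, where

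$$\psi=-\frac12\log R+\frac{N-3}2\log\Big(1-\frac{t^2}R\Big),\qquad R=\|W_0^Tu\|^2,\qquad t=\frac{J-\gamma u^TW\bar x}{\sqrt{1-\gamma^2}} .$$

Put $h=P_x^\perp W\bar x$ and $\Gamma=W_0W_0^T-NI$. Let $\mathfrak G$ be the event

$$|J|+|x^TW\bar x|\le C\sqrt B,\qquad\|h\|\le C\sqrt n,\qquad\|\Gamma\|\le Cn^{d/2}.$$

It is invariant under the rotations above and is determined by the conditioning variables. It has the stated probability by (4.7) and standard Gaussian bounds, since $B\le n^{d/2}$ and $\sqrt B|\gamma|\le1$.

On $\mathfrak G$, for every $z$, we have $|t|\le C\sqrt B$ and $R=N+u^T\Gamma u\in[N/2,2N]$. Differentiating in $z$ gives

$$\nabla\psi=\theta_1(z)h+\theta_2(z)P_x^\perp\Gamma u,\qquad|\theta_1|\le C\sqrt B|\gamma|,\qquad|\theta_2|\le CB/N. \tag{4.8}$$

*Moments of $z$.* For a unit vector $v\perp x$, let $y=\langle v,z\rangle$. Let $m_p$ be the supremum over $v$ of the conditional $L^p$ norm of $y$. Put $\vartheta_0=B/n^{d/2}\le\vartheta$. By (4.8),

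$$\|\langle\nabla\psi,v\rangle\|_{L^p}\le C\sqrt n\,\vartheta+Cn\vartheta_0m_p,\qquad|\langle\nabla\psi,z\rangle|\le Cn\vartheta\le n/4 .$$

Integration by parts on the unit sphere of $x^\perp$ gives, for smooth $\phi$,

$$\mathbb E\big[y\phi(y)\big(n-2+\langle\nabla\psi,z\rangle\big)\big]=\mathbb E\big[\phi'(y)(1-y^2)+\phi(y)\langle\nabla\psi,v\rangle\big].$$

Take $\phi(y)=y^{p-1}$ with $p$ even. Hölder's inequality gives

$$nm_p^2/2\le p+C\sqrt n\,\vartheta m_p+Cn\vartheta_0m_p^2 ,$$

so $m_p\le C\sqrt{p/n}$. Taking $\phi=1$ then gives $|\mathbb Ey|\le C\vartheta/\sqrt n$. Hence, conditionally and on $\mathfrak G$,

$$\mathbb E\,e^{\theta\sqrt ny}\le e^{C\vartheta|\theta|+C\theta^2}\le e^{\vartheta^2+C_2\theta^2},\qquad\theta\in\mathbb R,$$

for a constant $C_2$.

*The new overlap.* Choose the sign of $x^+$ so that $x^+=x\cos\varphi+v\sin\varphi$, with $\cos\varphi\ge0$ and $v\perp x$. Both $\varphi$ and $v$ are determined by the conditioning variables. Therefore

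$$\mathbb E\cosh(\sqrt n\langle x^+,u\rangle)\le\cosh(\sqrt nq\cos\varphi)\,e^{\vartheta^2+C_2\sin^2\varphi}.$$

By convexity, $\log\cosh(a\cos\varphi)\le(1-\tfrac12\sin^2\varphi)\log\cosh a$. If $\log\cosh(\sqrt nq)\ge2C_2$, the bound is thus at most $e^{\vartheta^2}\cosh(\sqrt nq)$. Otherwise it is at most a constant. ∎

The second lemma shows that large blocks improve the accuracy only slowly.

**Lemma 4.2.** *Let $\sigma=1$, $b\ge n$, $\kappa=n^{d/2}/b$, and $\Phi(a)=\min\{a^{-2},(\kappa/a)^{2/3}\}$. Put $a=\sin\angle(x,u)$ and $a_+=\sin\angle(x^+,u)$. There is an event $\mathfrak G$ of probability at least $1-e^{-cn}$ such that $\mathbb E[\Phi(a_+);\mathfrak G]\le\Phi(a)+C$.*

*Proof.* The event $\mathfrak G$ is the intersection of the estimates below. Each fails with probability at most $e^{-cn}$.

Condition on $\rho$ with $\|\rho\|\le2s\sqrt b$, and put $w=|\tau|\sqrt b$. By (4.7) and the bound $\mu\le2s$,

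$$Y=X+\theta E+\tau G,\qquad|\theta|(\mu+\|E\|_F)\le Cw .$$

Let $G_1$ be the restriction of $G$ to a plane containing $\bar x$ and $\bar u$. Let $G_0$ be its restriction to the orthogonal complement, which is independent of $(G_1,\theta)$. We have $\|G_1\|\le C\sqrt n$ and $\|G_0G_0^T-n^{d-1}I\|\le Cn^{d/2}$. So

$$YY^T-\tau^2n^{d-1}I=\mu^2xx^T+O(\mu w+w^2+\kappa w^2). \tag{4.9}$$

Let $\lambda_1$ and $\lambda_n$ be the extreme eigenvalues of $YY^T$. Since $P_u^\perp YY^Tu=P_u^\perp(YY^T-\lambda_1I)u$,

$$\|P_u^\perp YY^Tu\|\le(\lambda_1-\lambda_n)\,a_+. \tag{4.10}$$

Fix a small constant $c_1$.

*Large steps.* Suppose $w\ge c_1\mu$ or $\kappa w^2\ge c_1\mu^2$. Then $\lambda_1-\lambda_n\le C(1+\kappa)w^2$. Given $(G_1,\theta,u^TG_0)$, the vector in (4.10) is Gaussian on $u^\perp$ with covariance $\tau^4\|G_0^Tu\|^2I$. Its norm is therefore at least $c\kappa w^2$. Thus $a_+\ge c\min\{\kappa,1\}$ and $\Phi(a_+)\le C$.

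*Small steps.* Otherwise, divide $Y,X,E,\tau,w$ by $\mu$. We may then assume $\mu=1$, $w\le c_1$ and $\kappa w^2\le c_1$. If $a>1/2$, then (4.9) gives $a_+\ge1/4$ and we are done. So let $a\le1/2$, and put

$$h=(X+\tau G)^Tu,\qquad p_0=\langle x,u\rangle P_u^\perp x,\qquad p=p_0+\tau P_u^\perp Gh,\qquad\varsigma=|\tau|\|h\|.$$

Given $u^TG$, the vector $p$ is Gaussian on $u^\perp$ with mean $p_0$ and covariance $\varsigma^2I$. Moreover,

$$\|p_0\|^2=a^2(1-a^2),\qquad n\varsigma^2\ge c(n\tau^2+\kappa^2w^4),\qquad\|p\|\ge c(\|p_0\|+\sqrt n\,\varsigma).$$

Expand using $P_u^\perp Y=(1-\theta)P_u^\perp X+\tau P_u^\perp G$ and $Y^Tu=h+\theta E^Tu$. This gives

$$P_u^\perp YY^Tu=p+O(aw+|\tau|w\sqrt n),$$

so $\|P_u^\perp YY^Tu\|\ge(1-Cw)\|p\|$.

Represent the noncentral chi-square law as a Poisson mixture. For $p\sim N(p_0,\varsigma^2I_k)$ and $\nu=\|p_0\|^2/(2\varsigma^2)$, this gives

$$\mathbb E\frac{\varsigma^2}{\|p\|^2}=\frac12\int_0^1t^{k/2-2}e^{-\nu(1-t)}\,dt\le\frac1{k-4+2\nu}.$$

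Combine this with (4.9) and (4.10), and write $y=\kappa w^2/a$:

$$\mathbb E[a_+^{-2};\mathfrak G]\le\frac{1+C(w+\kappa w^2)}{a^2(1-a^2)+c\kappa^2w^4}\le\frac1{a^2}\cdot\frac{1+C(\sqrt{ay/\kappa}+ay+a^2)}{1+cy^2}.$$

By Young's inequality, $C(\sqrt{ay/\kappa}+ay)\le cy^2+C'\big((a/\kappa)^{2/3}+a^2\big)$. The last bound is therefore at most $a^{-2}(1+C/\Phi(a))$. As a function of $a^{-2}$, $\Phi$ is increasing and concave, and it vanishes at zero. Jensen's inequality completes the proof. ∎

**Theorem 4.2.** *Run StoTIHT as above for $T\ge1$ steps.*

*(a) For any $\sigma\ge0$, if*

$$bT\le\frac{n^d}{\max\{b,n\}\log^{2d}n},$$

*then $\min_{t\le T}\|\mathcal X_t-\mathcal X^*\|_F\ge1/2$ with probability $1-O(n^{-10})$.*

*(b) If $\sigma=1$, $b\ge n$ and $0<\epsilon<1$, then*

$$\mathbb P\Big(\min_{t\le T}\|\mathcal X_t-\mathcal X^*\|_F\le\epsilon\Big)\le CT\Big(\epsilon^2+\big(\epsilon b/n^{d/2}\big)^{2/3}+e^{-cn}\Big).$$

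*Proof.* (a) Let $q_{t,k}$ be the overlap of the $k$-th factor of $\mathcal X_t$ with $u_k$. Put $S_t=\sum_k\cosh(\sqrt nq_{t,k})$, so that $\mathbb ES_0\le C$. Stop the process when some $\sqrt n|q_{t,k}|$ exceeds $L=(d+10)\log n$.

Before that time, $|\gamma|\le(L/\sqrt n)^{d-1}$ in every mode. Hence

$$\vartheta^2\le\frac{Cb\max\{b,n\}\log^{2d-1}n}{n^d}\le\frac C{T\log n}.$$

Set $S_t$ to zero as soon as one of the events in Lemma 4.1 fails. The lemma bounds the expectation of the stopped process at time $T$ by $CT$. So the probability of a stop or a failure is at most $CT/\cosh L+dTn^{-d-10}=O(n^{-10})$. On the complement, (4.1) gives the claim.

(b) Initially $a\ge1/2$, outside probability $e^{-cn}$. Set $\Phi(a_t)$ to zero once this or an event in Lemma 4.2 fails. Then $\Phi(a_t)-Ct$ is a supermartingale. Stop it when $a_t\le\epsilon$, and apply Markov's inequality and (4.1). ∎

**Corollary 4.1.** *Let $\mathcal X^*$ be a unit rank-one tensor, $\sigma=1$ and $\epsilon=n^{-(d-2)/4}$. Let $m\asymp n^{d/2}$, with a sufficiently large constant. Each of the following holds with probability $1-o(1)$.*

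1. *TSVRG with any block size $b\le n$ reaches error $\epsilon$ with $O(n^{d/2}\log n)$ measurement gradients.*
2. *TIHT on the same data, with the best steps in $(0,1]$, needs $\Theta(n^{(3d-2)/4})$ measurement gradients to do so.*
3. *For any block size and step size rule, StoTIHT does not reach error $\epsilon$ within $n^{(5d-2)/8}/\log^{2d}n$ measurement gradients. If $b\le n$, it does not reach error below $1/2$ within $n^{d-1}/\log^{2d}n$.*

*Proof.* Statements 1 and 2 follow from Theorems 3.1 and 4.1, since $\sqrt{n/m}$ is a small multiple of $\epsilon$.

For statement 3, note that $n^{(5d-2)/8}=n^{d/2}\epsilon^{-1/2}$, and put $b_*=n^{d/2}\epsilon^{1/2}\ge n$. If $b\le b_*$, Theorem 4.2(a) applies. It also gives the assertion for $b\le n$. If $b>b_*$, the budget forces both $T\epsilon$ and $T(\epsilon b/n^{d/2})^{2/3}$ to be at most $\log^{-2d}n$, and Theorem 4.2(b) applies. ∎

## 5. Conclusion

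TSVRG, run from zero with the computable HOSVD, recovers a low-rank tensor to minimax accuracy in logarithmically many passes. It needs neither a separate initialization nor a near-isometry condition on its blocks. For every order $d\ge3$, it is faster than both TIHT and streaming StoTIHT by a power of the dimension.

The results have limits. The sample size in Theorem 3.1 depends on the conditioning of the target through $\varrho$. We do not claim convergence from every starting point: any fixed point of TIHT with the same step size is also a fixed point of TSVRG. The lower bounds for StoTIHT assume fresh blocks of a fixed size, and we have not shown that their exponents are attained. Reuse of data by StoTIHT, entry sampling, and the Barzilai–Borwein steps used in the experiments of [12] are not covered.
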